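# Optimality Conditions of SINR-Guaranteed Power Minimization in MIMO Networks: A Corrected Statement and Its Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Xiong, Kim, Love, and Perrins on signal-to-interference-plus-noise-ratio (SINR)-guaranteed power minimization (SGPM) identifies the optimal transceivers of a multiple-input multiple-output (MIMO) network with the solutions of forward and backward fixed-point equations. The sufficiency half of that theorem is false as stated, so no proof at full strength exists. A corrected theorem is proved from a single sign property of Z-matrices, without Lagrange multipliers or an imported duality theorem. The equations are necessary for optimality. For full-rank filters, they are also sufficient for the forward and backward subproblems. For a feasible problem with one stream per user, or with no rank constraint, the global optima are exactly the fixed points of least power. Counterexamples show that these restrictions are needed. In particular, if the filters must have rank $d\ge2$, every fixed point uses at least $d$ times the infimum power, and no optimum exists.**

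***Index Terms*—MIMO network, power minimization, optimality conditions, inverse-positive matrix, uplink-downlink duality.**

## I. Introduction

A standard way to manage interference in a multicell MIMO network is to assign an SINR target to each user and meet all targets with the least total transmit power. When precoders, combiners, and powers are designed together, this SGPM problem is non-convex. Distributed methods therefore alternate between the two link directions, and it matters what their fixed points guarantee.

Much is known when one side of each link is held fixed. Rashid-Farrokhi, Tassiulas, and Liu [2] solved joint power control and receive beamforming globally, and Yates [3] gave a general fixed-point framework for such problems. Uplink-downlink (UD) duality, formulated for MIMO networks by Song, Cruz, and Rao [4], transfers achievable SINR values between the two directions. For joint design in a single cell, Shi, Razaviyayn, Hong, and Luo [5] analyzed the Karush-Kuhn-Tucker (KKT) system and proved that alternating algorithms converge to its solution set. Global optimality is harder: a closely related rate-constrained problem is NP-hard with two antennas per node [6].

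Xiong, Kim, Love, and Perrins [1] split multicell SGPM into forward and backward subproblems. Their main result [1, Theorem 3] asserts that, for a feasible problem, the global optima coincide with the joint optima of the subproblems, and that solving the associated fixed-point equations yields a global optimum. Their argument uses a Lagrange dual function, three families of KKT conditions, a strong duality claim, and UD duality quoted from the literature.

In this paper, we give a simpler proof of the valid content of that theorem and disprove the remainder. **We do not prove the theorem as stated, because it is false.** With one user and a $2\times2$ channel, a joint optimum of the subproblems can already exceed the minimum power by an arbitrary factor. Theorem 2 below is the corrected statement. It keeps the necessity half in full. It recovers the converse for fixed points of least power when there is one stream per user or no rank constraint, and for all fixed points when the users or the base stations have one antenna.

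The proof has two ingredients. The downlink and uplink constraints are linear inequalities given by one matrix and its transpose, and feasibility makes the inverse of this matrix non-negative. In addition, changing one combiner changes only one row of the matrix. No derivative, multiplier, constraint qualification, or spectral radius is needed, and no result of [1] is used.

The ingredients are classical. Lemma 1 combines a standard characterization of M-matrices [7] with the fixed-filter form of UD duality [4], and we prove it in full. The comparison of power vectors in Theorem 1 follows the ideas of [2], [3]. For one cell and one stream per user, the fixed-point equations and the semidefiniteness of their matrices appear in the KKT analysis of [5, Section III-A], which is the closest earlier treatment besides [1]. Our contribution is the short derivation for general networks and the determination of where the statement of [1] fails. We do not study the algorithm of [1] or its convergence.

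Section II sets up the model and proves the matrix lemma. Section III gives the optimality conditions, Section IV shows their limits, and Section V concludes.

*Notation:* $\mathbf A^T$, $\mathbf A^*$, $\mathrm{tr}(\mathbf A)$, and $\|\mathbf A\|_F$ are the transpose, conjugate transpose, trace, and Frobenius norm of $\mathbf A$. The all-one vector is $\mathbf 1$, and $\mathbf e_k$ is the $k$th coordinate vector. The symbols $\succeq$ and $\preceq$ denote entrywise inequalities. Positive semidefinite is abbreviated as PSD.

## II. System Model and Preliminaries

We first write the SINR constraints in matrix form, and then prove the one lemma on which the analysis rests.

### A. System Model

There are $L$ cells with $K$ users each, and we number the users $i=1,\dots,J$, where $J=LK$. Each user has $M$ antennas and each base station has $N$. Let $\mathbf H_{ij}\in\mathbb C^{M\times N}$ be the channel to user $i$ from the base station serving user $j$. The proofs for Section III allow arbitrary matrices $\mathbf H_{ij}$. The noise power is $\sigma^2>0$, and user $i$ has the SINR target $\xi_i>0$.

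User $i$ has a combiner $\mathbf U_i\in\mathbb C^{M\times d}$ and a precoder $\mathbf V_i\in\mathbb C^{N\times d}$, where $1\le d\le\min(M,N)$. We write $\mathbf U$ and $\mathbf V$ for the two families and consider two classes of *admissible* filters:

- In the *full-rank model*, assumed in [1, Section II-A], a filter has unit Frobenius norm and rank $d$.
- In the *free-rank model*, a filter has unit Frobenius norm and any rank.

The models agree when $d=1$. For every $d$, the full-rank filters are dense among the free-rank filters. A statement that names neither model holds in both.

*1) Forward Direction:* Put $g_{ij}=\|\mathbf U_i^*\mathbf H_{ij}\mathbf V_j\|_F^2$. For downlink powers $\boldsymbol\alpha\succeq\mathbf 0$, the SINR of user $i$ is

$$\gamma_i^{(DL)}=\frac{\alpha_i g_{ii}}{\sum_{j\ne i}\alpha_jg_{ij}+\sigma^2}.$$

Define the real $J\times J$ matrix $\mathbf A=\mathbf A(\mathbf U,\mathbf V)$ by

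$$A_{ii}=\frac{g_{ii}}{\sigma^2\xi_i},\qquad A_{ij}=-\frac{g_{ij}}{\sigma^2}\quad(j\neq i).\tag{1}$$

All downlink targets are met if and only if $\mathbf A\boldsymbol\alpha\succeq\mathbf 1$. We also define

$$\mathbf Q_i=\sigma^2\mathbf I_M+\sum_{j\ne i}\alpha_j\mathbf H_{ij}\mathbf V_j\mathbf V_j^*\mathbf H_{ij}^*,\qquad
\mathbf F_i=\mathbf Q_i-\frac{\alpha_i}{\xi_i}\mathbf H_{ii}\mathbf V_i\mathbf V_i^*\mathbf H_{ii}^*.$$

The Hermitian matrix $\mathbf F_i$ does not depend on $\mathbf U$, and every admissible $\mathbf U$ satisfies

$$\mathrm{tr}(\mathbf U_i^*\mathbf F_i\mathbf U_i)=\sigma^2\big(1-(\mathbf A(\mathbf U,\mathbf V)\boldsymbol\alpha)_i\big).\tag{2}$$

*2) Backward Direction:* For uplink powers $\boldsymbol\omega\succeq\mathbf 0$, the SINR is $\gamma_i^{(UL)}=\omega_ig_{ii}/(\sum_{j\ne i}\omega_jg_{ji}+\sigma^2)$. All uplink targets are met if and only if $\mathbf A^T\boldsymbol\omega\succeq\mathbf 1$. The substitution

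$$(\mathbf H_{ij},\mathbf U,\mathbf V,\boldsymbol\alpha)\mapsto(\mathbf H_{ji}^*,\mathbf V,\mathbf U,\boldsymbol\omega)\tag{3}$$

turns the downlink into the uplink, $\mathbf A$ into $\mathbf A^T$, and $\mathbf F_i$ into

$$\mathbf B_i=\sigma^2\mathbf I_N+\sum_{j\ne i}\omega_j\mathbf H_{ji}^*\mathbf U_j\mathbf U_j^*\mathbf H_{ji}-\frac{\omega_i}{\xi_i}\mathbf H_{ii}^*\mathbf U_i\mathbf U_i^*\mathbf H_{ii}.$$

### B. An Inverse-Positive Matrix Lemma

A real square matrix is a *Z-matrix* if none of its off-diagonal entries is positive. The matrix in (1) and its transpose are Z-matrices.

*Lemma 1:* Let $\mathbf A$ be a Z-matrix with $\mathbf A\boldsymbol\alpha\succeq\mathbf 1$ for some $\boldsymbol\alpha\succeq\mathbf 0$. Then every $\alpha_i$ is positive, $\mathbf A$ is invertible, and $\mathbf A^{-1}\succeq\mathbf 0$. Moreover, $\boldsymbol\omega=(\mathbf A^T)^{-1}\mathbf 1$ satisfies $\boldsymbol\omega\succeq\mathbf 0$ and $\mathbf 1^T\boldsymbol\omega\le\mathbf 1^T\boldsymbol\alpha$.

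*Proof:* Row $i$ gives $A_{ii}\alpha_i\ge1$, so $\alpha_i>0$. Suppose that $\mathbf A\mathbf x\succeq\mathbf 0$ and that $\mathbf x$ has a negative entry. Take the least $t>0$ for which $\mathbf y=\mathbf x+t\boldsymbol\alpha\succeq\mathbf 0$. Some $y_i$ is zero, so the sign pattern gives $(\mathbf A\mathbf y)_i\le0$. This contradicts $\mathbf A\mathbf y\succeq t\mathbf 1$.

Hence $\mathbf A\mathbf x\succeq\mathbf 0$ implies $\mathbf x\succeq\mathbf 0$. Applied to $\pm\mathbf x$ in the kernel, this shows that $\mathbf A$ is invertible. Applied to the columns of $\mathbf A^{-1}$, it gives $\mathbf A^{-1}\succeq\mathbf 0$. Thus $\boldsymbol\omega\succeq\mathbf 0$, and $\boldsymbol\omega^T\mathbf 1\le\boldsymbol\omega^T\mathbf A\boldsymbol\alpha=\mathbf 1^T\boldsymbol\alpha$. ∎

### C. Statement of the Problem

Throughout, filters are admissible and powers are non-negative. The SGPM problem [1, (7)] is

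$$\min_{\mathbf U,\mathbf V,\boldsymbol\alpha}\ \mathbf 1^T\boldsymbol\alpha\quad\text{subject to}\quad\mathbf A(\mathbf U,\mathbf V)\boldsymbol\alpha\succeq\mathbf 1.\tag{4}$$

We denote its infimum by $P^\star$, and call a feasible triple *optimal* if its power equals $P^\star$.

## III. Optimality Conditions

We characterize the solutions of each subproblem and then relate them to (4).

### A. Forward SGPM Subproblem

For fixed precoders $\mathbf V$, the forward subproblem is

$$\min_{\mathbf U,\boldsymbol\alpha}\ \mathbf 1^T\boldsymbol\alpha\quad\text{subject to}\quad\mathbf A(\mathbf U,\mathbf V)\boldsymbol\alpha\succeq\mathbf 1.\tag{5}$$

*Theorem 1:* A pair $(\mathbf U,\boldsymbol\alpha)$ solves (5) if and only if every $\mathbf F_i$ is PSD and

$$\mathbf F_i\mathbf U_i=\mathbf 0,\quad\forall i.\tag{6}$$

In the full-rank model, (6) alone is necessary and sufficient.

*Proof:* See Appendix A.

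### B. Backward SGPM Subproblem

For fixed combiners $\mathbf U$, the backward subproblem is

$$\min_{\mathbf V,\boldsymbol\omega}\ \mathbf 1^T\boldsymbol\omega\quad\text{subject to}\quad\mathbf A(\mathbf U,\mathbf V)^T\boldsymbol\omega\succeq\mathbf 1.\tag{7}$$

Applying (3) to Theorem 1 gives the following.

*Corollary 1:* A pair $(\mathbf V,\boldsymbol\omega)$ solves (7) if and only if every $\mathbf B_i$ is PSD and

$$\mathbf B_i\mathbf V_i=\mathbf 0,\quad\forall i.\tag{8}$$

In the full-rank model, (8) alone is necessary and sufficient.

### C. Joint Optimality

*Definition 1:* A tuple $(\mathbf U,\mathbf V,\boldsymbol\alpha,\boldsymbol\omega)$ is *jointly optimal* if $(\mathbf U,\boldsymbol\alpha)$ solves (5) for this $\mathbf V$ and $(\mathbf V,\boldsymbol\omega)$ solves (7) for this $\mathbf U$. It is a *fixed point* if it satisfies (6) and (8). Its *power* is $\mathbf 1^T\boldsymbol\alpha$.

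Equations (6) and (8) are [1, (9) and (12)]. They imply the remaining conditions [1, (10) and (13)], which read $\mathrm{tr}(\mathbf U_i^*\mathbf F_i\mathbf U_i)=\mathrm{tr}(\mathbf V_i^*\mathbf B_i\mathbf V_i)=0$. By (2) and (3), every fixed point satisfies

$$\mathbf A\boldsymbol\alpha=\mathbf A^T\boldsymbol\omega=\mathbf 1,\qquad\mathbf 1^T\boldsymbol\alpha=\boldsymbol\omega^T\mathbf A\boldsymbol\alpha=\mathbf 1^T\boldsymbol\omega.\tag{9}$$

We can now state the corrected form of [1, Theorem 3].

*Theorem 2:* Suppose that (4) is feasible.

(i) Every jointly optimal tuple is a fixed point. In the full-rank model, the converse also holds.

(ii) Every optimal triple $(\mathbf U,\mathbf V,\boldsymbol\alpha)$ extends, with $\boldsymbol\omega=(\mathbf A^T)^{-1}\mathbf 1$, to a jointly optimal tuple.

(iii) In the free-rank model, and in particular when $d=1$, an optimal triple exists. In this model, the following are equivalent for a triple:

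- it is optimal;
- it extends to a tuple of least power among the jointly optimal tuples;
- it extends to a tuple of least power among the fixed points.

(iv) If $\min(M,N)=1$, the triple $(\mathbf U,\mathbf V,\boldsymbol\alpha)$ of every fixed point is optimal.

*Proof:* See Appendix B.

## IV. Limits of the Optimality Conditions

This section shows that neither restriction in Theorem 2(iii) can be removed. Its results are not used in the proof of Theorem 2.

### A. Joint Optima That Are Not Optimal

*Proposition 1:* Consider the free-rank model, or the case $d=1$, with $M,N\ge2$ and any $L,K$. For every $h>1$, there is a feasible instance with a jointly optimal fixed point of power at least $h^2P^\star$. This fixed point is not optimal.

*Proof:* Let $\sigma^2=1$, $\xi_i=1/J$, and $\mathbf H_{ij}=h\,\mathbf e_1\mathbf e_1^*+\mathbf e_2\mathbf e_2^*\in\mathbb C^{M\times N}$ for all $i,j$. Give every filter the first column $\mathbf e_2$ and zeros in any other columns, and set $\boldsymbol\alpha=\boldsymbol\omega=\mathbf 1$. Then

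$$\mathbf F_i=\mathbf I_M+(J-1)\mathbf e_2\mathbf e_2^*-J\mathbf e_2\mathbf e_2^*=\mathbf I_M-\mathbf e_2\mathbf e_2^*,$$

and likewise $\mathbf B_i=\mathbf I_N-\mathbf e_2\mathbf e_2^*$. These matrices are PSD and annihilate the filters. By Theorem 1 and Corollary 1, the tuple is jointly optimal. Its power is $J$.

Now replace $\mathbf e_2$ by $\mathbf e_1$ in every filter and take $\boldsymbol\alpha=h^{-2}\mathbf 1$. Every downlink SINR is again $1/J$, so $P^\star\le J/h^2$. ∎

*Remark 1:* The converse argument in [1, Appendix C] compares a joint optimum with a global optimum by substituting the latter into the forward subproblem. This changes the precoders, which that subproblem holds fixed. If "joint optimum" is instead read as the best such tuple over all filters, one obtains the least-power statement of Theorem 2(iii). Under either reading, solving the fixed-point equations alone does not ensure optimality.

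### B. Full-Rank Filters With Several Streams

Sun and Jorswieck [8] showed, for a related criterion based on total signal and interference powers in relay networks, that the precoder subproblem has a rank-one optimal solution. For (4), the preference for rank one takes the following quantitative form.

*Proposition 2:* In the full-rank model, suppose that (4) is feasible. Then $P^\star>0$, and every fixed point has power at least $dP^\star$. Consequently, if $d\ge2$, problem (4) has no optimal triple.

*Proof:* See Appendix C.

The factor $d$ is attained. Take one user with $M=N=d$, $\mathbf H_{11}=\mathbf I_d$, and $\sigma^2=\xi_1=1$. The supremum of $g_{11}$ is $1$, so $P^\star=1$. The tuple $\mathbf U_1=\mathbf V_1=\mathbf I_d/\sqrt d$, $\alpha_1=\omega_1=d$ is a fixed point of power $d$.

### C. The Duality Gap

The strong duality asserted in [1, Theorem 2] can also fail, although the equations derived from it remain valid by Theorem 1. Take the network of Proposition 1 with $J=2$ and $d=1$, and fix $\mathbf V_1=\mathbf V_2=\mathbf e_2$. The value of (5) is $2$. With $t_i=|\mathbf U_i^*\mathbf e_2|^2$, the Lagrangian [1, (51)] is

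$$\alpha_1+\alpha_2+\lambda_1\big(1+(\alpha_2-2\alpha_1)t_1\big)+\lambda_2\big(1+(\alpha_1-2\alpha_2)t_2\big).$$

At $t_1=1$, $t_2=0$, and $\alpha_2=0$, it equals $\lambda_1+\lambda_2+(1-2\lambda_1)\alpha_1$. The dual function is therefore $-\infty$ unless $\lambda_1\le1/2$ and, by symmetry, $\lambda_2\le1/2$. For such multipliers, the choice $\boldsymbol\alpha=\mathbf 0$ bounds it by $\lambda_1+\lambda_2\le1$. The duality gap is thus at least $1$.

## V. Conclusions

The forward and backward optimality conditions of SGPM follow from the inverse positivity of one matrix and from changing one filter at a time. For full-rank filters, the fixed-point equations characterize the joint optima of the two subproblems. For a feasible problem with one stream per user or no rank constraint, their least-power solutions are the global optima. An arbitrary fixed point need not be optimal once both ends have two antennas, and no optimum exists when a rank $d\ge2$ is imposed.

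## Appendix A: Proof of Theorem 1

*1) Necessity:* Let $(\mathbf U,\boldsymbol\alpha)$ solve (5), and suppose that $\mathrm{tr}(\mathbf X^*\mathbf F_i\mathbf X)<0$ for some admissible $\mathbf X$. Replace $\mathbf U_i$ by $\mathbf X$. Only row $i$ of $\mathbf A$ changes, and by (2) constraint $i$ becomes strict. We may then lower $\alpha_i>0$ slightly. Constraint $i$ still holds, and the others are preserved because $\mathbf A$ is a Z-matrix. This contradicts optimality.

Hence $\mathrm{tr}(\mathbf X^*\mathbf F_i\mathbf X)\ge0$ for all admissible $\mathbf X$, and by density for all $\mathbf X$ of unit norm. Taking $\mathbf X$ with a single nonzero column shows that $\mathbf F_i$ is PSD. Feasibility and (2) give $\|\mathbf F_i^{1/2}\mathbf U_i\|_F^2\le0$, which implies (6).

*2) Sufficiency:* By (2) and (6), the pair $(\mathbf U,\boldsymbol\alpha)$ is feasible. Let $(\mathbf U',\boldsymbol\alpha')$ be any feasible pair, and put $\mathbf A'=\mathbf A(\mathbf U',\mathbf V)$. Since every $\mathbf F_i$ is PSD, (2) gives $\mathbf A'\boldsymbol\alpha\preceq\mathbf 1\preceq\mathbf A'\boldsymbol\alpha'$. Lemma 1 gives $(\mathbf A')^{-1}\succeq\mathbf 0$, so $\boldsymbol\alpha\preceq\boldsymbol\alpha'$.

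*3) Full-rank model:* With $\mathbf W_i=\mathbf H_{ii}\mathbf V_i$, equation (6) reads

$$\mathbf Q_i\mathbf U_i=\frac{\alpha_i}{\xi_i}\mathbf W_i(\mathbf W_i^*\mathbf U_i).\tag{10}$$

The left side has rank $d$, so the $d\times d$ matrix $\mathbf W_i^*\mathbf U_i$ is invertible. Given $\mathbf x\in\mathbb C^M$, put $\mathbf z=\mathbf x-\mathbf U_i(\mathbf W_i^*\mathbf U_i)^{-1}\mathbf W_i^*\mathbf x$. Then $\mathbf W_i^*\mathbf z=\mathbf 0$, and (6) gives $\mathbf x^*\mathbf F_i\mathbf x=\mathbf z^*\mathbf F_i\mathbf z=\mathbf z^*\mathbf Q_i\mathbf z\ge0$. Thus (6) already forces $\mathbf F_i$ to be PSD. ∎

## Appendix B: Proof of Theorem 2

*1) Part (i):* This is Theorem 1 together with Corollary 1.

*2) Part (ii):* An optimal triple solves (5), since (5) is a restriction of (4). By Lemma 1, $(\mathbf V,\boldsymbol\omega)$ is feasible for (7) and $\mathbf 1^T\boldsymbol\omega\le P^\star$. Let $(\mathbf V',\boldsymbol\omega')$ be any feasible pair for (7). Lemma 1, applied to $\mathbf A(\mathbf U,\mathbf V')^T$, gives $\boldsymbol\alpha'$ such that $(\mathbf U,\mathbf V',\boldsymbol\alpha')$ is feasible for (4) and $\mathbf 1^T\boldsymbol\alpha'\le\mathbf 1^T\boldsymbol\omega'$. Therefore

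$$\mathbf 1^T\boldsymbol\omega\le P^\star\le\mathbf 1^T\boldsymbol\alpha'\le\mathbf 1^T\boldsymbol\omega',$$

so $(\mathbf V,\boldsymbol\omega)$ solves (7).

*3) Part (iii):* In the free-rank model, the feasible triples of power at most $P^\star+1$ form a nonempty compact set, so an optimal triple exists. By (i) and (ii), every optimal triple extends to a jointly optimal fixed point of power $P^\star$. By (i) and (9), every jointly optimal tuple and every fixed point gives a feasible triple, whose power is at least $P^\star$. The least power in each of the two classes is thus $P^\star$, and the equivalences follow.

*4) Part (iv):* Here $d=1$, so every fixed point is jointly optimal by (i). If $N=1$, the precoders are scalars of modulus one and do not affect $\mathbf A$, so solving (5) solves (4). If $M=1$, the combiners do not affect $\mathbf A$. For any feasible triple $(\mathbf U',\mathbf V',\boldsymbol\alpha')$, Lemma 1 then gives a pair $(\mathbf V',\boldsymbol\omega')$ that is feasible for (7) and has $\mathbf 1^T\boldsymbol\omega'\le\mathbf 1^T\boldsymbol\alpha'$. By (9), $\mathbf 1^T\boldsymbol\alpha=\mathbf 1^T\boldsymbol\omega\le\mathbf 1^T\boldsymbol\omega'\le\mathbf 1^T\boldsymbol\alpha'$. ∎

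## Appendix C: Proof of Proposition 2

Every feasible triple satisfies $\sigma^2\xi_i\le\alpha_ig_{ii}\le\alpha_i\|\mathbf H_{ii}\|_F^2$, so $P^\star>0$.

Consider a fixed point. Multiplying (10) on the left by $\mathbf W_i^*\mathbf Q_i^{-1}$ and cancelling the invertible factor $\mathbf W_i^*\mathbf U_i$ gives

$$\alpha_i\mathbf W_i^*\mathbf Q_i^{-1}\mathbf W_i=\xi_i\mathbf I_d.\tag{11}$$

Let $\mathbf v_i$ be a shortest column of $\mathbf V_i$, so that $0<\|\mathbf v_i\|^2\le1/d$. Put $\mathbf w_i=\mathbf H_{ii}\mathbf v_i$ and $\mathbf u_i=\mathbf Q_i^{-1}\mathbf w_i$. By (11), $\alpha_i\mathbf w_i^*\mathbf Q_i^{-1}\mathbf w_i=\xi_i$, and in particular $\mathbf u_i\ne\mathbf 0$. We keep only this stream by setting

$$\mathbf U_i'=\frac{[\mathbf u_i,\mathbf 0,\dots,\mathbf 0]}{\|\mathbf u_i\|},\qquad\mathbf V_i'=\frac{[\mathbf v_i,\mathbf 0,\dots,\mathbf 0]}{\|\mathbf v_i\|},\qquad\alpha_i'=\alpha_i\|\mathbf v_i\|^2.$$

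Each $\mathbf V_j\mathbf V_j^*-\mathbf v_j\mathbf v_j^*$ is PSD, so the interference does not increase in any direction. The new SINR of user $i$ is therefore at least

$$\frac{\alpha_i|\mathbf u_i^*\mathbf w_i|^2}{\mathbf u_i^*\mathbf Q_i\mathbf u_i}=\alpha_i\mathbf w_i^*\mathbf Q_i^{-1}\mathbf w_i=\xi_i.$$

Thus $\mathbf A(\mathbf U',\mathbf V')\boldsymbol\alpha'\succeq\mathbf 1$. For any $\varepsilon>0$, the powers $(1+\varepsilon)\boldsymbol\alpha'$ satisfy all constraints strictly, so they remain feasible for full-rank filters close enough to $(\mathbf U',\mathbf V')$. Hence $P^\star\le(1+\varepsilon)\mathbf 1^T\boldsymbol\alpha/d$. Letting $\varepsilon\to0$ gives $\mathbf 1^T\boldsymbol\alpha\ge dP^\star$.

Finally, by Theorem 2(i) and (ii), an optimal triple would extend to a fixed point of power $P^\star$. This would give $P^\star\ge dP^\star$, which is impossible for $d\ge2$. ∎
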